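# A SHORT PROOF OF STRONG CONVERGENCE FOR A SYSTEM OF GENERALIZED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a strong convergence theorem of Abkar, Shekarbaigi and Aghamohammadi. Their viscosity algorithm approximates a common solution, assumed to exist, of finitely many generalized equilibrium problems and countably many nonexpansive fixed-point problems in a real Hilbert space. The bifunctions satisfy the usual Blum–Oettli conditions, and the operators are $\mu$-inverse strongly monotone. The proof needs no resolvent theory, no limit $W$-mapping, no a priori bound on the iterates and no lemma on real sequences. It works for $W$-mapping weights in $(0,1)$, step sizes in a compact subset of $(0,2\mu)$, and control sequences with $\alpha_n\to0$ and $\sum\alpha_n(1-\beta_n)=\infty$. Zero weights, which the original statement admits, can make it false; we identify the limit in that case too.

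**Keywords.** Generalized equilibrium problem; Viscosity approximation; Nonexpansive mapping; $W$-mapping; Strong convergence.

**2010 Mathematics Subject Classification.** 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $\mathscr H$ is a real Hilbert space and $\mathscr C\subset\mathscr H$ is nonempty, closed and convex. A mapping $S:\mathscr C\to\mathscr C$ is *nonexpansive* if it is $1$-Lipschitz, and $Fix(S)$ denotes its set of fixed points. For $\mu>0$, a mapping $A:\mathscr C\to\mathscr H$ is *$\mu$-inverse strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2,\quad\forall x,y\in\mathscr C.$$

Such a mapping is monotone and $1/\mu$-Lipschitz.

Together with a bifunction $\Upsilon:\mathscr C\times\mathscr C\to\mathbb R$, it defines the *generalized equilibrium problem*, whose solution set is

$$GEP(\Upsilon,A)=\{x\in\mathscr C:\ \Upsilon(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in\mathscr C\}.$$

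For $A\equiv0$ this is the equilibrium problem of Fan [1] and Blum and Oettli [2]. For $\Upsilon\equiv0$ it is the solution set $VI(\mathscr C,A)$ of a variational inequality. Iterative methods for these problems were developed by Combettes and Hirstoaga [3] and by Takahashi and Takahashi [4], among others.

In 2016, Zhang and Hao [5] combined one such problem with Moudafi's viscosity method [6] and the mappings $W_n$ of Shimoji and Takahashi [7] (see Definition 2.3). In 2018, Abkar, Shekarbaigi and Aghamohammadi [8] extended the method to $k$ problems. They solve one auxiliary problem for each pair $(\Upsilon_j,A_j)$, form the average $\omega_n$ of the solutions, and set

$$x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\big(\alpha_nf(W_nx_n)+(1-\alpha_n)\omega_n\big), \tag{1.1}$$

where $f$ is a contraction. Their Theorem 3.1 asserts strong convergence to a common solution when the control sequences and the step sizes $r_n$ satisfy

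$$0<a\le\beta_n\le b<1,\quad 0<c\le r_n\le d<2\mu,\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad r_n-r_{n+1}\to0. \tag{1.2}$$

The proof first shows that $x_{n+1}-x_n\to0$. It relies on Opial's condition [9] and on six quoted lemmas, among them Suzuki's lemma [10] and the uniform convergence of $W_n$ on bounded sets.

Shorter arguments are known for related schemes. Maingé's two-case method [11] avoids comparing consecutive steps, and Aoyama and Kohsaka [12] gave an abstract viscosity theorem for sequences of quasinonexpansive mappings. The closest works are two recent papers of Sulaver. In [13], a descent estimate for $W_n$ makes the limit mapping unnecessary, and no regularity of $r_n$ is assumed. In [14, Lemma 2.2], a lemma on real sequences replaces the two cases by a study of exceptional indices.

These papers do not treat (1.1), and we know of no proof of the theorem of [8] other than the original. The shortest route we can assemble from the literature combines [13] and [14]. In this paper, we shorten that route by removing three of its stages.

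1. **The operator estimates.** Separate estimates for the resolvent, for the forward step and for their composition are replaced by one three-point inequality (Lemma 2.1). It both gives the descent and identifies weak limits.
2. **The boundedness argument.** We never show beforehand that $\{x_n\}$ is bounded. A single line, (3.6), gives boundedness, vanishing residuals and the contradiction at the only indices where they are needed.
3. **The lemma on real sequences.** We show directly that $\|x_n-p\|^2-\varepsilon$, where $p$ is the expected limit, eventually satisfies a homogeneous linear recursive inequality.

The parameter $\beta_n$ enters only in the last lines of the proof. As a result, (1.2) can be weakened to (3.2) below.

The ingredients have known sources. Lemma 2.2 consists of Minty's argument [15], used for bifunctions in [2], and the observation behind Opial's demiclosedness proof [9]. Lemma 2.4 is inequality (3.6) of [13]. The bound (2.3) is a standard property of inverse strongly monotone mappings; see, e.g., [16]. Our use of exceptional indices is a variant of [14, Lemma 2.2], and the final product estimate is the one underlying Xu's lemma [17]. Our contribution is the arrangement that eliminates the three stages above. All the lemmas are proved below.

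## 2. Preliminaries

The bifunctions in this paper satisfy the following conditions for all $x,y,z\in\mathscr C$:

**(C1):** $\Upsilon(x,x)=0$;

**(C2):** $\Upsilon(x,y)+\Upsilon(y,x)\le0$;

**(C3):** $\limsup_{t\to0^+}\Upsilon(tz+(1-t)x,y)\le\Upsilon(x,y)$;

**(C4):** $\Upsilon(x,\cdot)$ is convex and lower semicontinuous.

If $A$ is inverse strongly monotone, then it is monotone and continuous. Hence

$$G(x,y):=\Upsilon(x,y)+\langle Ax,y-x\rangle$$

also satisfies (C1)–(C4).

Apart from Banach's contraction principle, we use only these textbook facts:

- Bounded sequences in $\mathscr H$ have weakly convergent subsequences.
- Closed convex sets are weakly closed, so convex lower semicontinuous functions on $\mathscr C$ are weakly lower semicontinuous.
- The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. Moreover, $p=P_Kx$ if and only if $p\in K$ and $\langle x-p,z-p\rangle\le0$ for all $z\in K$.
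- For $x,y\in\mathscr H$ and $t\in[0,1]$,

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$

**Lemma 2.1.** *Let $\Upsilon$ satisfy (C2), let $A$ be $\mu$-inverse strongly monotone, and let $r>0$. If $x,u,y\in\mathscr C$ satisfy $\Upsilon(u,y)+\langle Ax,y-u\rangle+\frac1r\langle y-u,u-x\rangle\ge0$, then*

$$2r\,G(y,u)+\Big(1-\frac r{2\mu}\Big)\|x-u\|^2\le\|x-y\|^2-\|u-y\|^2. \tag{2.2}$$

*Proof.* By (C2) and the hypothesis,

$$G(y,u)\le\langle Ax-Ay,y-u\rangle+\tfrac1r\langle y-u,u-x\rangle.$$

Writing $y-u=(x-u)-(x-y)$, we get

$$\langle Ax-Ay,y-u\rangle\le\|Ax-Ay\|\,\|x-u\|-\mu\|Ax-Ay\|^2\le\frac{\|x-u\|^2}{4\mu}. \tag{2.3}$$

It remains to use $2\langle y-u,u-x\rangle=\|x-y\|^2-\|u-y\|^2-\|x-u\|^2$. □

**Lemma 2.2.** *Let $\Upsilon$ satisfy (C1)–(C4), let $A$ be inverse strongly monotone, and let $S:\mathscr C\to\mathscr C$ be nonexpansive. Then*

$$GEP(\Upsilon,A)=\{z\in\mathscr C:\ G(y,z)\le0,\ \forall y\in\mathscr C\},$$

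$$Fix(S)=\{z\in\mathscr C:\ \|z-Sy\|^2-\|z-y\|^2\le0,\ \forall y\in\mathscr C\}.$$

*In particular, both sets are closed and convex.*

*Proof.* In the first equality, "$\subset$" follows from (C2). Conversely, let $z$ belong to the right-hand side. For $y\in\mathscr C$ and $0<t<1$, put $y_t=ty+(1-t)z$. Then

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,z)\le tG(y_t,y).$$

Dividing by $t$ and using (C3) gives $G(z,y)\ge0$.

In the second equality, "$\subset$" is nonexpansiveness, and "$\supset$" follows by taking $y=z$. Finally, $G(y,\cdot)$ is convex and lower semicontinuous, and $z\mapsto\|z-Sy\|^2-\|z-y\|^2$ is continuous and affine. □

**Definition 2.3.** [7] Given nonexpansive mappings $S_i:\mathscr C\to\mathscr C$ and weights $\gamma_i\in[0,1)$, $i\ge1$, put

$$U_{n,n+1}=I,\qquad U_{n,i}=\gamma_iS_iU_{n,i+1}+(1-\gamma_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}. \tag{2.4}$$

**Lemma 2.4.** *Let $p\in\bigcap_iFix(S_i)$ and $\lambda_i=\gamma_1\cdots\gamma_i(1-\gamma_i)$. Then, for every $v\in\mathscr C$,*

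$$\|W_nv-p\|^2+\sum_{i=1}^n\lambda_i\|S_iU_{n,i+1}v-v\|^2\le\|v-p\|^2.$$

*Proof.* Let $\Delta_i=\|v-p\|^2-\|U_{n,i}v-p\|^2$. By (2.1) and $\|S_iU_{n,i+1}v-p\|\le\|U_{n,i+1}v-p\|$,

$$\Delta_i\ge\gamma_i\Delta_{i+1}+\gamma_i(1-\gamma_i)\|S_iU_{n,i+1}v-v\|^2.$$

Apply this successively for $i=1,\dots,n$, and note that $\Delta_{n+1}=0$. □

## 3. Main Results

**Theorem 3.1.** *For $j=1,\dots,k$, let $\Upsilon_j$ satisfy (C1)–(C4) and let $A_j:\mathscr C\to\mathscr H$ be $\mu_j$-inverse strongly monotone. Put $\mu=\min_j\mu_j$. Let $W_n$ be defined by (2.4) from nonexpansive mappings $S_i:\mathscr C\to\mathscr C$ and weights $\gamma_i\in(0,1)$. Let $f:\mathscr C\to\mathscr C$ be a contraction with constant $\kappa\in[0,1)$. Suppose that*

$$\Omega:=\Big(\bigcap_{i=1}^\infty Fix(S_i)\Big)\cap\Big(\bigcap_{j=1}^kGEP(\Upsilon_j,A_j)\Big)\ne\emptyset.$$

*Let $x_n,u_{n,j}\in\mathscr C$ satisfy, for all $n\ge1$,*

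$$\begin{cases}\Upsilon_j(u_{n,j},y)+\langle A_jx_n,y-u_{n,j}\rangle+\frac1{r_n}\langle y-u_{n,j},u_{n,j}-x_n\rangle\ge0,\quad\forall y\in\mathscr C,\ 1\le j\le k,\\[1mm] \omega_n=\frac1k\sum_{j=1}^ku_{n,j},\\[1mm] x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\big(\alpha_nf(W_nx_n)+(1-\alpha_n)\omega_n\big),\end{cases} \tag{3.1}$$

*where $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$ and*

$$0<c\le r_n\le d<2\mu,\qquad\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=1}^\infty\alpha_n(1-\beta_n)=\infty. \tag{3.2}$$

*Then $\{x_n\}$ converges strongly to the unique point $p\in\Omega$ with $p=P_\Omega f(p)$.*

*Proof.* By Lemma 2.2, $\Omega$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $p$. With $h=f(p)-p$, we have $\langle h,z-p\rangle\le0$ for all $z\in\Omega$. Let $G_j$ be the bifunction associated with $(\Upsilon_j,A_j)$, and put

$$z_n=\alpha_nf(W_nx_n)+(1-\alpha_n)\omega_n,\quad\delta_n=\|x_n-p\|,\quad\theta=\frac{1-\kappa^2}2,\quad\sigma=1-\frac d{2\mu}>0.$$

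We first estimate one step. Since $G_j(p,u_{n,j})\ge0$, Lemma 2.1 with $y=p$ gives

$$\|u_{n,j}-p\|^2\le\delta_n^2-\sigma\|x_n-u_{n,j}\|^2.$$

Lemma 2.4 gives $\|f(W_nx_n)-f(p)\|\le\kappa\delta_n$. Now

$$z_n-p-\alpha_nh=\alpha_n\big(f(W_nx_n)-f(p)\big)+\frac{1-\alpha_n}k\sum_{j=1}^k(u_{n,j}-p)$$

is a convex combination, so

$$\|z_n-p-\alpha_nh\|^2\le(1-2\theta\alpha_n)\delta_n^2-\frac{(1-\alpha_n)\sigma}k\sum_{j=1}^k\|x_n-u_{n,j}\|^2. \tag{3.3}$$

In particular, $\|z_n-p\|\le\delta_n+\|h\|$. Expanding the left-hand side of (3.3) and applying Lemma 2.4 to $v=z_n$, we obtain

$$\|W_nz_n-p\|^2+D_n\le(1-2\theta\alpha_n)\delta_n^2+2\alpha_n\langle h,z_n-p\rangle, \tag{3.4}$$

where

$$D_n=\frac{(1-\alpha_n)\sigma}k\sum_{j=1}^k\|x_n-u_{n,j}\|^2+\sum_{i=1}^n\lambda_i\|e_{n,i}\|^2,\qquad e_{n,i}=S_iU_{n,i+1}z_n-z_n.$$

Next, fix $\varepsilon>0$. We claim that, for all large $n$,

$$\|W_nz_n-p\|^2-\varepsilon\le(1-\theta\alpha_n)(\delta_n^2-\varepsilon). \tag{3.5}$$

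Suppose that (3.5) fails for all $n$ in an infinite set $J$. For these $n$, (3.4) yields

$$\theta(\delta_n^2+\varepsilon)+\frac{D_n}{\alpha_n}<2\langle h,z_n-p\rangle\le2\|h\|(\delta_n+\|h\|). \tag{3.6}$$

Until the claim is proved, all bounds and limits are taken along $J$. The left-hand side of (3.6) is quadratic in $\delta_n$ and the right-hand side is affine. Hence $x_n$ and $z_n$ are bounded, and $D_n=O(\alpha_n)\to0$. After shrinking $J$, we may assume that $z_n\rightharpoonup z\in\mathscr C$. By (3.6), $\langle h,z-p\rangle\ge\theta\varepsilon/2>0$, so $z\notin\Omega$.

On the other hand, $z$ satisfies all the inequalities of Lemma 2.2. To see this, fix $y\in\mathscr C$.

- Since $D_n\to0$, we have $u_{n,j}-x_n\to0$ for each $j$. As $\alpha_n\to0$ and $f(W_nx_n)$ is bounded, also $z_n-x_n\to0$. Thus $u_{n,j}\rightharpoonup z$. By (C4), Lemma 2.1 and $r_n\ge c$,
$$G_j(y,z)\le\liminf G_j(y,u_{n,j})\le\lim\frac{\|x_n-y\|^2-\|u_{n,j}-y\|^2}{2r_n}=0.$$

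- Since $D_n\to0$ and $\lambda_i>0$, we have $e_{n,i}\to0$ for each $i$. For $n>i$, (2.4) gives $U_{n,i+1}z_n=z_n+\gamma_{i+1}e_{n,i+1}$, and therefore
$$\|z_n-S_iy\|\le\|e_{n,i}\|+\|U_{n,i+1}z_n-y\|\le\|z_n-y\|+o(1).$$
The function $\|\cdot-S_iy\|^2-\|\cdot-y\|^2$ is continuous and affine, so
$$\|z-S_iy\|^2-\|z-y\|^2=\lim\big(\|z_n-S_iy\|^2-\|z_n-y\|^2\big)\le0.$$

Hence $z\in\Omega$. This contradiction proves (3.5).

Finally, $x_{n+1}=\beta_nx_n+(1-\beta_n)W_nz_n$. So (2.1) and (3.5) give, for all large $n$,

$$\delta_{n+1}^2-\varepsilon\le\big(1-\theta\alpha_n(1-\beta_n)\big)(\delta_n^2-\varepsilon).$$

The factors lie in $(0,1]$, and by (3.2) their product from any index onward is zero. Thus $\limsup_{n\to\infty}\delta_n^2\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to p$. □

**Remark 3.2.** Conditions (1.2) imply (3.2), because $\sum\alpha_n(1-\beta_n)\ge(1-b)\sum\alpha_n$. So Theorem 3.1 contains [8, Theorem 3.1] for positive weights. It does not need $\beta_n\ge a$, $r_n-r_{n+1}\to0$, or the uniform bound $\gamma_i\le l<1$ assumed there.

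We read the statement in [8] as its proof requires: $\mu$ is $\min_j\mu_j$, the inequalities in (3.1) hold for all $y$, and the expression $\Upsilon(x,0)$ printed in (C4) means $\Upsilon(x,\cdot)$. As in [8], the theorem concerns a given sequence satisfying (3.1). The points $u_{n,j}$ always exist [2, 3], but the proof does not use this fact.

**Remark 3.3.** The standing assumption printed in [8] is $0\le\gamma_i\le l<1$, and the conclusion can fail if some $\gamma_m=0$. Take $\mathscr C=\mathscr H=\mathbb R$, $\Upsilon_j\equiv0$, $A_j\equiv0$, $f\equiv1$, $x_1=1$, $S_m\equiv0$, and $S_i=I$ for $i\ne m$. Then $W_n=I$ and $x_n=1$ for all $n$, whereas $\Omega=\{0\}$.

Theorem 3.1 nevertheless determines the limit in this case. Let $m$ be the first index with $\gamma_m=0$. Replacing $(S_i,\gamma_i)$ by $(I,\frac12)$ for all $i\ge m$ changes no $W_n$. Hence the conclusion holds with $\bigcap_{i<m}Fix(S_i)$ in place of $\bigcap_{i\ge1}Fix(S_i)$ in the definition of $\Omega$.

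## 4. Applications and Numerical Examples

We record two special cases of Theorem 3.1 and then give an example that can be computed explicitly.

**Corollary 4.1.** *Let $\Upsilon_j$, $A_j$, $f$, $\alpha_n$, $\beta_n$ and $r_n$ be as in Theorem 3.1, and suppose that $\Omega:=\bigcap_{j=1}^kGEP(\Upsilon_j,A_j)\ne\emptyset$. Let $x_1\in\mathscr C$, define $\omega_n$ as in (3.1), and put*

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\alpha_nf(x_n)+(1-\alpha_n)\omega_n\big).$$

*Then $\{x_n\}$ converges strongly to the fixed point of $P_\Omega f$.*

*Proof.* Take $S_i=I$ for all $i$, so that $W_n=I$. □

**Corollary 4.2.** *Let $A_j$, $S_i$, $\gamma_i$, $f$, $\alpha_n$, $\beta_n$ and $r_n$ be as in Theorem 3.1, and suppose that $\Omega:=\bigcap_{i=1}^\infty Fix(S_i)\cap\bigcap_{j=1}^kVI(\mathscr C,A_j)\ne\emptyset$. Let $x_1\in\mathscr C$, and define $x_{n+1}$ by (1.1) with*

$$\omega_n=\frac1k\sum_{j=1}^kP_{\mathscr C}(x_n-r_nA_jx_n).$$

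*Then $\{x_n\}$ converges strongly to the fixed point of $P_\Omega f$.*

*Proof.* For $\Upsilon_j\equiv0$, the inequality in (3.1) is the characterization of $u_{n,j}=P_{\mathscr C}(x_n-r_nA_jx_n)$. □

**Example 4.3.** Let $\mathscr C=\mathscr H=\mathbb R^2$, $k=1$ and $\Upsilon_1\equiv0$, and put

$$A_1(s,t)=(0,t),\qquad S_i(s,t)=(s,-t),\qquad f\equiv(1,1),$$

with any weights $\gamma_i\in(0,1)$. We may take $\mu=1$. Here $\Omega=\mathbb R\times\{0\}$, $p=(1,0)$, and $W_n(s,t)=(s,w_nt)$ with $|w_n|\le1$. Writing $x_n=(s_n,t_n)$ and starting from $x_1=(0,0)$, we find

$$1-s_n=\prod_{m=1}^{n-1}\big(1-\alpha_m(1-\beta_m)\big).$$

Thus $x_n\not\to p$ whenever $\sum\alpha_n(1-\beta_n)<\infty$. The series condition in (3.2) therefore cannot be weakened.

Now let $\alpha_n=1/(n+1)$ and $\beta_n=0$, and let $r_n$ alternate between $\frac12$ and $\frac32$. These parameters satisfy (3.2) but not (1.2). We get $s_n=1-1/n$ and $(n+1)|t_{n+1}|\le1+\frac12n|t_n|$. Hence $n|t_n|\le2$ and $\|x_n-p\|\le\sqrt5/n$.
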